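# A Short Proof of Convergence for Plug-and-Play Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (P&P) reconstruction uses a denoiser in place of an explicit prior model. Its basic convergence theorem, due to Sreehari et al., asserts that a suitable denoiser defines a convex prior, that the resulting cost has a minimizer, and that the algorithm reaches the minimum cost in the limit. The known proof combines Moreau's characterization of proximal mappings, Slater's strong duality theorem, and the convergence theorem for the alternating direction method of multipliers (ADMM).

In this paper, we give a short, self-contained proof that uses none of these three results. The prior is given by a formula, and convergence comes from one inequality evaluated at three points. The original hypothesis of a doubly stochastic gradient needs a correction, since the statement is false when read literally. We use the weakest possible correction. Our proof therefore covers every case in which the original conclusions hold, including cases that have no saddle point and lie outside the reach of the original argument.

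**Index Terms:** Plug-and-play, ADMM, proximal mapping, objective convergence, doubly stochastic gradient.

## I. Introduction

Good image denoisers are often easier to design than good prior distributions. The P&P method of Venkatakrishnan et al. [1] takes advantage of this by substituting a denoiser for one of the two minimization steps of ADMM. After this substitution, it is no longer evident that the iteration minimizes anything.

Sreehari et al. [2, Theorem III.1] gave conditions under which it does. Their proof obtains a prior from a theorem of Moreau [3] and shows that the cost has a minimizer. It then invokes Slater's theorem to produce a saddle point of the Lagrangian, and finally applies the ADMM theorem of Boyd et al. [4].

Later treatments follow a similar plan. Gavaskar et al. [5] give explicit priors for linear denoisers and then quote an ADMM theorem that assumes a saddle point. Nair et al. [6] use averaged operators. However, they take the likelihood term to be finite everywhere, and for nonlinear denoisers they assume that a fixed point exists.

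The analysis closest to ours is that of Ryu, Liu, and Yin [7], who study Douglas–Rachford splitting and ADMM without saddle points. Under strong duality and a vanishing residual, their Lemma 5 identifies the limit of the averaged costs and the lower limit of the costs. However, the theorem of [2] requires the costs themselves to converge. Andrews et al. [8] obtain cost convergence without a constraint qualification, but for the augmented Lagrangian method, which does not alternate between variables.

In this paper, we prove the P&P theorem directly from the iteration. Some of the ingredients are known:

- The formula for the prior is the deconvolution formula of Hiriart-Urruty and Plazanet [9]. Bauschke and Combettes [10] also prove convexity by exhibiting a supremum.
- The upper bound on the cost in (13), and its summation, appear in [7, Lemmas 4 and 5], following Davis and Yin [11].
- Inequality (12) is the firm non-expansiveness of Lions and Mercier [12], taken along the iterates.

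We derive each of these in a few lines. The step that we believe is new is the two-sided inequality (11), together with the summation by parts that follows it. This step replaces both the duality argument and the ADMM theorem.

## II. Plug-and-Play Framework

Let $l:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be a negative log likelihood, and fix $\beta,\sigma_\lambda>0$. A maximum *a posteriori* (MAP) estimate for a prior term $s$ is a minimizer of $l+\beta s$. The data enter the algorithm through the inversion operator

$$
F(z)=\operatorname*{argmin}_{x}\Big\{l(x)+\frac{\|x-z\|^2}{2\sigma_\lambda^2}\Big\},
$$

and the prior enters through a denoiser $H:\mathbb R^N\to\mathbb R^N$. Put $\sigma_n^2=\beta\sigma_\lambda^2$. We call $H$ the proximal mapping of a proper closed convex function $s$ if

$$
H(z)=\operatorname*{argmin}_{v}\Big\{s(v)+\frac{\|v-z\|^2}{2\sigma_n^2}\Big\}\qquad\text{for all } z.
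$$

Here "closed" means lower semicontinuous, and the norm is Euclidean.

Starting from $v_0$ and $u_0$, the P&P algorithm computes

$$
\begin{aligned}
x_{k+1}&=F(v_k-u_k),\\
v_{k+1}&=H(x_{k+1}+u_k),\\
u_{k+1}&=u_k+x_{k+1}-v_{k+1}.
\end{aligned}\tag{1}
$$

The choice in [2] is $u_0=0$. We allow any starting values.

## III. Convergence of the Plug-and-Play Algorithm

The following statement keeps the numbering of [2, Theorem III.1]. Only condition 2 differs, for the reason given in Section IV.

**Theorem III.1.** *Suppose that $H$ and $l$ satisfy these conditions:*

1. *$H$ is continuously differentiable on $\mathbb R^N$.*
2. *Each matrix $\nabla H(z)$ is symmetric, with eigenvalues in $[0,1]$.*
3. *$l(y)<\infty$ for some $y$ in the range of $H$.*
4. *$l$ is proper, closed, and convex, and $l(x)\ge f(\|x\|)$ for an increasing function $f$ with $f(\alpha)/\alpha\to\infty$ as $\alpha\to\infty$.*

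*Then we have these results:*

1. *$H$ is the proximal mapping of a proper closed convex function $s$.*
2. *The infimum $p^*$ of $l+\beta s$ is finite and is attained at some $\hat x_{MAP}$.*
3. *The iterates (1) satisfy*
$$
x_k-v_k\to0\qquad\text{and}\qquad l(x_k)+\beta s(v_k)\to p^*.
$$

The proof is in Appendix A. Conditions 1 and 2 let us write down $s$. Conditions 3 and 4 make the cost finite at one point and large at infinity.

For result 3, we follow the input to the denoiser, $z_k=v_k+u_k$. With the origin placed at $\hat x_{MAP}$, the excess cost is controlled by the size of $z_k$ times the step length. The usual proof needs a saddle point to keep $z_k$ bounded, but boundedness is unnecessary. We show that the step length is $O(1/\sqrt k)$ and that $\|z_k\|=o(\sqrt k)$, so their product tends to zero.

## IV. Denoisers with Doubly Stochastic Gradient

In [2], condition 2 asks that $\nabla H(z)$ be doubly stochastic. The proof there uses this only to assert that $\nabla H(z)$ is symmetric with eigenvalues in $(0,1]$. If those properties are taken as part of the hypothesis, the theorem of [2] is a special case of Theorem III.1. If "doubly stochastic" has its usual meaning (nonnegative entries, with all row and column sums equal to one), the statement in [2] is false.

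*Example 1 (divergence).* Let $N=2$ and let $H$ exchange the two coordinates. Put $e=(1,-1)$, and let $l$ be $0$ at $e$ and $+\infty$ elsewhere. All four conditions of [2] hold, with $f(\alpha)=\alpha^2-2$. Since $F\equiv e$ and $H(e)=-e$, starting from $u_0=0$ gives $u_{k+1}=2(u_k+e)$. Hence $x_k-v_k=u_k-u_{k-1}=2^ke$, which diverges.

Our correction removes only the cases in which the conclusions fail.

**Corollary IV.1.** *Assume conditions 1, 3, and 4, and let every $\nabla H(z)$ be doubly stochastic. Then results 1–3 all hold if and only if every $\nabla H(z)$ is symmetric and positive semidefinite.*

*Proof.* The eigenvalues of a stochastic matrix have modulus at most one, so sufficiency follows from Theorem III.1. Conversely, every proximal mapping is the gradient of a convex function [3]. Result 1 therefore makes $\nabla H$ the Hessian of a convex function. ∎

The cited fact from [3] is used only for this converse. The next example shows that the cases that remain cannot all be handled by finding a saddle point.

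*Example 2 (no saddle point).* Let $N=2$ and let $H$ replace both pixels by their mean. Its gradient is doubly stochastic, symmetric, and positive semidefinite. In suitable orthonormal coordinates, $H(a,b)=(a,0)$. The prior $s$ is $0$ on the line $b=0$ and $+\infty$ off it. Take

$$
l(a,b)=a^2+b^2-\sqrt b\quad\text{for } b\ge0,\qquad l(a,b)=+\infty\quad\text{for } b<0.
$$

Conditions 1–4 hold with $y=0$ and $f(\alpha)=\alpha^2/2-1$, and $p^*=0$. A saddle point would supply a vector $\lambda$ such that $l(x)+\beta s(v)+\langle\lambda,x-v\rangle\ge0$ for all $x$ and $v$. At $x=(0,b)$ and $v=0$, this says $b^2-\sqrt b+\lambda_2b\ge0$, which fails for small $b>0$. Thus the ADMM theorem of [4] does not apply here, while Theorem III.1 does.

## V. Conclusions

The P&P convergence theorem follows from calculus, compactness, and the Cauchy–Schwarz inequality, without conjugate functions, duality, or fixed point theory. Dropping the saddle point also lets one argument treat singular denoisers and constrained likelihoods together. The proof gives the rate $\|x_k-v_k\|=O(1/\sqrt k)$ as well. When the theorem is applied to a doubly stochastic filter, symmetry and positive semidefiniteness must both be checked.

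## Appendix A. Proof of the Plug-and-Play Convergence Theorem

We first recall the optimality condition for a proximal step.

**Lemma A.1.** *Let $g$ be proper and convex. A point $v$ minimizes $w\mapsto g(w)+\frac12\|w-z\|^2$ if and only if*

$$
g(w)\ge g(v)+\langle z-v,\,w-v\rangle\qquad\text{for all }w. \tag{2}
$$

*Such a minimizer is unique.*

*Proof.* If (2) holds, the cost at $w$ exceeds the cost at $v$ by at least $\frac12\|w-v\|^2$. Conversely, compare a minimizer $v$ with $v+t(w-v)$ for $0<t<1$. Convexity gives (2) up to an error of $\frac t2\|w-v\|^2$. Now let $t\to0$. ∎

*Proof of Theorem III.1.* Replacing $l$ by $\sigma_\lambda^2l$ and $s$ by $\sigma_n^2s$, we may assume $\beta=\sigma_\lambda=\sigma_n=1$. The operator $F$ is well defined, because its cost is proper, closed, strictly convex, and tends to infinity with $\|x\|$. The letter $C$ denotes positive constants that depend only on the problem and the starting values.

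### A. The prior (result 1)

Put $G(z)=z-H(z)$ and $\psi(z)=\int_0^1\langle G(tz),z\rangle\,dt$. Since $\nabla G$ is symmetric,

$$
\nabla\psi(z)=\int_0^1\frac{d}{dt}\big[tG(tz)\big]\,dt=G(z).
$$

So $0\preceq\nabla^2\psi\preceq I$ by condition 2. Define

$$
s(v)=\sup_{u\in\mathbb R^N}\Big\{\psi(v+u)-\tfrac12\|u\|^2\Big\}. \tag{3}
$$

As a supremum of continuous convex functions of $v$, the function $s$ is closed and convex.

Given $z$, let $v=H(z)$. The expression in braces is concave in $u$ and stationary at $u=z-v=\nabla\psi(z)$. Hence $s(v)=\psi(z)-\frac12\|u\|^2$, so $s$ is finite on the range of $H$. With this same $u$, convexity of $\psi$ gives, for every $w$,

$$
s(w)\ge\psi(w+u)-\tfrac12\|u\|^2\ge s(v)+\langle z-v,\,w-v\rangle. \tag{4}
$$

By Lemma A.1, $H$ is the proximal mapping of $s$.

### B. The MAP estimate (result 2)

By (4), $s(v)\ge-c(1+\|v\|)$ for some $c\ge0$. By condition 4, $l(x)\ge(c+1)\|x\|-C$. Therefore the lower semicontinuous function $h(v,d)=l(v+d)+s(v)$ satisfies

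$$
h(v,d)\ge\|v\|-C(1+\|d\|). \tag{5}
$$

In particular, $h(\cdot,0)=l+s$ has compact sublevel sets. It is finite at the point $y$ of condition 3, so it attains a finite minimum.

### C. Convergence (result 3)

Move the origin of the variables $x$ and $v$ to $\hat x_{MAP}$, leaving $u$ unchanged, and subtract $p^*$ from $l$. This preserves the form of (1) and (5), and now

$$
\min_v h(v,0)=h(0,0)=0. \tag{6}
$$

For $k\ge1$, define

$$
z_k=v_k+u_k,\qquad d_k=z_{k+1}-z_k,\qquad m_k=h(v_k,d_k)+\langle z_{k+1},d_k\rangle. \tag{7}
$$

From (1) we have $v_k=H(z_k)$, $z_{k+1}=x_{k+1}+u_k$, and $x_{k+1}=v_k+d_k$. In particular, $m_k$ is finite.

**Step 1: One inequality at three points.** Applied to the two updates, Lemma A.1 gives, for all $v$ and $d$,

$$
\begin{aligned}
l(v+d)&\ge l(v_k+d_k)+\langle v_k-z_{k+1},\,v+d-v_k-d_k\rangle,\\
s(v)&\ge s(v_k)+\langle z_k-v_k,\,v-v_k\rangle.
\end{aligned}\tag{8}
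$$

Their sum is

$$
h(v,d)+\langle z_{k+1},d\rangle\ \ge\ m_k+\langle v_k,d\rangle-\langle d_k,v\rangle. \tag{9}
$$

At $(v,d)=(0,0)$, this says

$$
m_k\le0. \tag{10}
$$

Next evaluate (9) at $(v_{k+1},d_{k+1})$, and evaluate (9) for the index $k+1$ at $(v_k,d_k)$. Since $z_{k+2}=z_{k+1}+d_{k+1}$, these give the left and right halves of

$$
\|d_{k+1}\|^2\ \le\ m_{k+1}-m_k+\langle d_k,v_{k+1}\rangle-\langle d_{k+1},v_k\rangle\ \le\ \langle d_k,d_{k+1}\rangle. \tag{11}
$$

Comparing the two ends of (11) yields

$$
\|d_{k+1}-d_k\|^2\le\|d_k\|^2-\|d_{k+1}\|^2. \tag{12}
$$

Thus $\|d_k\|$ is nonincreasing, and so it is bounded. Now (5), (10), and $z_k=z_{k+1}-d_k$ give

$$
\|v_k\|-C\ \le\ h(v_k,d_k)\ \le\ -\langle z_{k+1},d_k\rangle\ \le\ \tfrac12\|z_k\|^2-\tfrac12\|z_{k+1}\|^2. \tag{13}
$$

Summing over $1\le k\le n$, we obtain

$$
\|z_{n+1}\|^2+\sum_{k=1}^n\|v_k\|\le Cn. \tag{14}
$$

**Step 2: The step length is $O(1/\sqrt k)$.** Put $t_n=1+\sqrt n\,\|d_n\|$. For $n\le k\le2n$, (14) gives $|\langle z_{k+1},d_k\rangle|\le Ct_n$. By (13), and then by (14) again,

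$$
\max_{n\le k\le 2n}\big(\|v_k\|+|m_k|\big)\le Ct_n,\qquad\sum_{k=n}^{2n}\|v_k\|^2\le Cnt_n. \tag{15}
$$

Sum the left half of (11) over $n\le k<2n$, using the identity

$$
\langle d_k,v_{k+1}\rangle-\langle d_{k+1},v_k\rangle
=\langle d_{k+1},v_{k+1}\rangle-\langle d_k,v_k\rangle-\langle d_{k+1}-d_k,\,v_k+v_{k+1}\rangle.
$$

The result is

$$
n\|d_{2n}\|^2\le\Big[m_k+\langle d_k,v_k\rangle\Big]_{k=n}^{k=2n}-\sum_{k=n}^{2n-1}\langle d_{k+1}-d_k,\,v_k+v_{k+1}\rangle.
$$

By (12), $\sum_{k\ge n}\|d_{k+1}-d_k\|^2\le\|d_n\|^2$. So (15) and the Cauchy–Schwarz inequality give

$$
n\|d_{2n}\|^2\le Ct_n+C\|d_n\|\sqrt{nt_n}\le Ct_n^{3/2}.
$$

Hence $t_{2n}\le C_0t_n^{3/4}$ for a constant $C_0$. By induction, $t_n\le\max\{t_1,C_0^4\}$ whenever $n$ is a power of two. Since $t_k\le\sqrt2\,t_n$ for $n\le k\le2n$, the whole sequence $t_k$ is bounded. Together with (15), this proves

$$
\|d_k\|\le C/\sqrt k,\qquad\|v_k\|\le C. \tag{16}
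$$

**Step 3: Passing to the limit.** Since $\|\nabla H\|\le1$, we have $\|v_{k+1}-v_k\|\le\|d_k\|$. Therefore

$$
\|x_{k+1}-v_{k+1}\|\le2\|d_k\|\to0,
$$

which is the first claim of result 3.

The sequences $(v_k,d_k)$ and $(v_k,x_k-v_k)$ are bounded, and all their cluster points have the form $(v,0)$. By (6) and the lower semicontinuity of $h$,

$$
\liminf_k h(v_k,d_k)\ge0,\qquad\liminf_k\{l(x_k)+s(v_k)\}\ge0. \tag{17}
$$

The first of these bounds and (13) give $\limsup_k(\|z_{k+1}\|^2-\|z_k\|^2)\le0$. Hence $\|z_k\|=o(\sqrt k)$.

Finally, apply the second line of (8) for the index $k+1$ at $v=v_k$, and then use (13) and (16):

$$
\begin{aligned}
l(x_{k+1})+s(v_{k+1})&\le h(v_k,d_k)+\langle z_{k+1}-v_{k+1},\,v_{k+1}-v_k\rangle\\
&\le\|d_k\|\,\big(2\|z_{k+1}\|+C\big)\ \longrightarrow\ 0.
\end{aligned}
$$

With the second bound in (17), this shows that $l(x_k)+s(v_k)\to0$, which is $p^*$ in our normalization. ∎
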